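\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{\textsc{A Speed Limit for Boundary Inference in Mixed Fractional Models}\\
Time-Varying Hurst Exponents and Multiplicative Chaos at $H=3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which side of Cheridito's boundary $H=3/4$ a process lies on when its Hurst exponent changes over time. The observation is one path on $[0,1]$ of a Brownian motion plus an independent Gaussian multifractional process. The amplitude $\sigma(t)>0$ and the exponent $H(t)\in(1/2,1)$ are unknown, deterministic and H\"older continuous.

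There are three main results. First, above and slightly below the boundary, parameter-free maps carry the model to a Brownian sheet with drift and back, up to equivalence of measures. Second, on the class $|H'(t)|\le v\,\sigma(t)^4$, the hypotheses $\min H\le3/4$ and $\min H>3/4$ can be separated without error if and only if $v\le9/256$. Third, the semimartingale property can be decided without error over all Lipschitz $H$, whatever the Lipschitz constant, but not over $\beta$-H\"older $H$ for any $\beta<1$. In the latter class a mixture of non-semimartingale laws is equivalent to Wiener measure. For $v<9/256$ we give an explicit high-frequency test of the boundary that is consistent at every parameter.
\end{abstract}

\section{Introduction}
Let $W$ be a Brownian motion and $B^H$ an independent fractional Brownian motion with $H>1/2$. \citet{Ch} proved that $W+\sigma B^H$ is locally equivalent in law to Brownian motion when $H>3/4$, and is not a semimartingale when $H\le3/4$; see also \citet{CCK}. As a price model it has an equivalent martingale measure on one side of the boundary and violates the basic assumption of arbitrage theory on the other. It is therefore natural to ask whether data reveal the side.

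For a constant exponent much is known. \citet{DMS} and \citet{CDM} construct high-frequency estimators, and \citet{CS} and \citet{CM} develop likelihood theory at polynomial rates. Our starting point is the work of \citet{CSXZ} at $H=3/4$ itself. On a growing horizon they obtain local asymptotic normality, with information that is only logarithmic in the sampling frequency, and a score test of $H\le3/4$ against $H>3/4$. They then run the test day by day on intraday prices, looking for entries into the region $H>3/4$.

An entry presupposes that the exponent moves, whereas this theory holds it fixed. For a moving exponent the corresponding question is
\begin{equation}\label{eq:test}
\mathsf H_0:\ \min_{t}H(t)\le\frac34\qquad\text{versus}\qquad \mathsf H_1:\ \min_tH(t)>\frac34 .
\end{equation}
Without the Brownian component, $\min H$ can be estimated under smoothness assumptions \citep{LP}. With it, all laws in $\mathsf H_1$ are equivalent, and no consistent estimator exists. Still, for Lipschitz $H$ every law in $\mathsf H_0$ is singular to every law in $\mathsf H_1$, and $\mathsf H_1$ says exactly that an equivalent martingale measure exists. One might expect a continuous record to settle \eqref{eq:test}. We prove that on the class $|H'|\le v\sigma^4$ it does so if and only if
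\[
v\le v_*:=\frac9{256}.
\]

The key step is to replace the covariance model by a model for a mean. Write $\delta=H-3/4$ and let $u$ denote log-frequency. As far as null sets are concerned, observing the path near the boundary amounts to observing $g(t)e^{-2\delta(t)u}$ in white noise on $[0,1]\times[0,\infty)$, where $g=\frac38\sigma^2$ at points with $\delta=0$. If $H$ touches $3/4$ at a time $\tau$ with slope $\pm v\sigma^4$, the log-likelihood is a log-correlated Gaussian field in $\tau$. Averaging the likelihood over $\tau$ gives a Gaussian multiplicative chaos with parameter $\gamma^2=2v_*/v$. The speed limit is its critical point.

A moving exponent also splits Cheridito's threshold in two. Equivalence to Brownian motion requires $\int\delta_+^{-1}<\infty$, while the semimartingale property requires only $\int\delta_+^{-1/2}<\infty$. The second property is subject to no speed limit: a single event decides it for all Lipschitz $H$. This fails for every H\"older order below one.

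Several ingredients have antecedents. White noise approximations of Gaussian covariance experiments are due to \citet{GNZ} in the stationary case and to \citet{BMR} in the locally stationary case. Those are limit theorems in Le Cam's distance. Ours concerns the null sets of one experiment with infinite information, and any positive H\"older order suffices. That a singular signal can be hidden by randomizing its location goes back to \citet{DM}. \citet{ACHZ} and \citet{BP} study hidden trails on graphs, and \citet{Sh} identifies absolutely continuous random shifts with subcritical multiplicative chaos. Our lower bound for the speed limit uses the theorem of \citet{Ka}. Our semimartingale test screens locations before summing, an idea also found in distilled sensing \citep{HCN}. We know of no earlier treatment of \eqref{eq:test} in the mixed model.

Section~\ref{sec:model} introduces the model and the two integral criteria, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:red}--\ref{sec:sm} prove them. Section~\ref{sec:tests} treats discrete samples, nuisance parameters and several days. The appendix states the standard results (F1)--(F6) that we use.

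\section{Model setup, critical objects and integral criteria}\label{sec:model}
We write $\sim$, $\ll$ and $\perp$ for equivalence, absolute continuity and singularity of measures. Constants $C,c>0$ may depend on the parameter and change from line to line.

\subsection{The mixed multifractional model}
Let $\Theta$ be the set of pairs $\theta=(\sigma,H)$ of functions $\sigma:[0,1]\to(0,\infty)$ and $H:[0,1]\to(1/2,1)$ that are H\"older continuous of some order $\beta\in(0,1]$. Put $\delta=H-3/4$ and $c_H=\Gamma(2H+1)\sin(\pi H)$, so that
\begin{equation}\label{eq:fourier}
H(2H-1)\int_\R|x|^{2H-2}e^{i\lambda x}\dd x=c_H|\lambda|^{1-2H},\qquad c_{3/4}=\tfrac38\sqrt{2\pi}.
\end{equation}
With $\bar H=(H(s)+H(t))/2$, define
\[
K(s,t)=\sigma(s)\sigma(t)\frac{\sqrt{c_{H(s)}c_{H(t)}}}{c_{\bar H}}\,\bar H(2\bar H-1)\,|t-s|^{2\bar H-2}.
\]
This kernel is positive semidefinite. Indeed, by \eqref{eq:fourier} it is the $L^1$ limit as $\varepsilon\downarrow0$ of
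\[
\frac1{2\pi}\int_\R b(s,\lambda)\overline{b(t,\lambda)}e^{-\varepsilon\lambda^2}\dd\lambda,\qquad b(t,\lambda)=\sigma(t)\,c_{H(t)}^{1/2}\,|\lambda|^{1/2-H(t)}e^{i\lambda t}.
\]
Let $Z$ be the continuous centered Gaussian process with $\E Z_xZ_y=\int_0^x\int_0^yK$. Up to normalization it is the integrated fractional white noise of \citet{Sly}. For constant parameters it is $\sigma B^H$. We observe
\[
X_t=W_t+Z_t,\qquad 0\le t\le1,
\]
with $W$ independent of $Z$. Let $P_\theta$ be the law of $X$, and $\W$ the Wiener measure, on $C_0=\{x\in C[0,1]:x_0=0\}$.

H\"older continuity gives, with $\kappa=\sigma^2H(2H-1)$,
\begin{equation}\label{eq:local}
K(s,t)=\kappa(t)\,|t-s|^{2H(t)-2}\exp\Bigl\{O\Bigl(|t-s|^\beta\log\frac e{|t-s|}\Bigr)\Bigr\}.
\end{equation}
By Schur's test $K$ is a bounded operator on $L^2[0,1]$. The variables $X(f)=\int f\dd X$ have covariance operator $I+K$. If $\theta_n\to\theta$ uniformly, the covariances converge and $\E(X_t-X_s)^2\le C|t-s|$ uniformly in $n$. Hence $\theta\mapsto P_\theta$ is weakly continuous.

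We call a hypothesis \emph{decidable} on a class $\Theta'\subset\Theta$ if there is a Borel set $A\subset C_0$ such that, for $\theta\in\Theta'$, $P_\theta(A)=1$ when the hypothesis holds and $P_\theta(A)=0$ when it fails.

\subsection{Two integral criteria}
\begin{proposition}\label{prop:crit}
Let $\theta\in\Theta$, and use the convention $1/0=\infty$.
\begin{enumerate}
\item[(i)] If $\int_0^1\delta_+^{-1}<\infty$, then $P_\theta\sim\W$. Otherwise $P_\theta\perp\W$.
\item[(ii)] $X$ is a semimartingale in its own filtration if and only if $\int_0^1\delta_+^{-1/2}<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:local}, $\iint K^2\asymp\iint|t-s|^{4\delta(t)-1}\dd s\dd t\asymp\int\delta_+^{-1}$. So (i) follows from (F1).

For (ii) we use (F4). Given a partition $(t_i)$, put $w_i(s)=\one_{\{s<t_i\}}\int_{t_i}^{t_{i+1}}K(s,t)\dd t$. The variable $\E[X_{t_{i+1}}-X_{t_i}\mid\mathcal F_{t_i}]$ is centered Gaussian with variance $\langle w_i,(I+K_i)^{-1}w_i\rangle$, where $K_i$ is the compression of $K$ to $L^2[0,t_i]$. Its mean absolute value is therefore comparable to $\|w_i\|$, uniformly in the partition. Minkowski's inequality gives
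\[
\sum_i\|w_i\|\le M:=\int_0^1\|K(\cdot,t)\|_{L^2[0,t]}\dd t .
\]
Since $K$ is continuous off the diagonal, Fatou's lemma gives $\liminf\sum_i\|w_i\|\ge M$ as the mesh tends to zero. Thus $X$ is a semimartingale if and only if $M<\infty$.

By \eqref{eq:local}, $M\asymp\int_0^1t^{2\delta_+(t)}\delta_+(t)^{-1/2}\dd t$. The factor $t^{2\delta_+(t)}$ can matter only near $0$. If $\delta(0)>0$, then $\delta_+^{-1/2}$ is bounded there. Otherwise $\delta_+(t)\le Ct^\beta$ and the factor tends to one.
\end{proof}

For Lipschitz $H$, the integral in (i) is finite exactly when $\min H>3/4$. Since $X$ has quadratic variation $t$, L\'evy's theorem shows that this is also the condition for an equivalent martingale measure to exist.

Models that go strictly below the boundary are easy to recognize. Write $\Delta_iX=X_{i/n}-X_{(i-1)/n}$.

\begin{lemma}\label{lem:below}
There is a Borel set $B$ with $\W(B)=0$ such that, for $\theta\in\Theta$, $P_\theta(B)=1$ if $\min H<3/4$ and $P_\theta(B)=0$ otherwise.
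\end{lemma}
\begin{proof}
Let $R_n=\sqrt n\sum_{i<n}\Delta_iX\,\Delta_{i+1}X$. By \eqref{eq:local}, $\E_\theta R_n\asymp\int_0^1n^{-2\delta(t)}\dd t$. This grows polynomially if $\min\delta<0$ and is bounded otherwise. Under $\W$ the mean is zero. By (F6) the variance is bounded in all cases. Chebyshev's inequality and the Borel--Cantelli lemma show that $B=\{R_{2^j}/j\to\infty\}$ works.
\end{proof}

\subsection{The Gaussian shift model}
Let $D=[0,1]\times[0,\infty)$. For a locally bounded $h$ on $D$, let $S_h$ be the law on $C(D)$ of the Brownian sheet with drift $h$. Thus
\[
Y(f)=\int_Dfh+\xi(f)
\]
for $f\in L^2(D)$ of bounded support, where $\xi$ is white noise. All $S_h$ are equivalent on bounded strips, so one Borel version of $Y(f)$ serves for every $h$. To $\theta$ we attach the drift
\begin{equation}\label{eq:drift}
h_\theta(t,u)=g(t)\,e^{-2\delta(t)u},\qquad g(t)=\frac{\sigma(t)^2c_{H(t)}}{\sqrt{2\pi}} .
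\end{equation}
By \eqref{eq:fourier}, $g(t)=\frac38\sigma(t)^2$ whenever $\delta(t)=0$.

\begin{lemma}\label{lem:mix}
Let $h$ be a random drift, $h'$ an independent copy, and $\bar S=\E S_h$.
\begin{enumerate}
\item[(i)] If $\bar S\ll S_0$, then $\bar S\sim S_0$.
\item[(ii)] If $h\ge0$ and $\E\exp\int_Dhh'<\infty$, then $\bar S\ll S_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $S_h$, and hence $\bar S$, is quasi-invariant under shifts by $L^2(D)$. The set where $\dd\bar S/\dd S_0>0$ is therefore invariant up to null sets, and (F2) gives (i). For (ii), the densities of $\bar S$ on the strips $\{u\le R\}$ form an $S_0$-martingale. Its second moment is $\E\exp\int_{\{u\le R\}}hh'$, which is bounded in $R$.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{Reduction to a Brownian sheet}
Let $\Theta^\circ$ consist of those $\theta$ that, for some $\beta\in(0,1]$, are $\beta$-H\"older and satisfy $\min H>3/4-\beta/10$. It contains every $\theta\in\Theta$ with $H\ge3/4$.

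\begin{theorem}\label{thm:red}
There are Borel maps $\Phi:C_0\to C(D)$ and $\Psi:C(D)\to C_0$ such that, for every $\theta\in\Theta^\circ$,
\[
P_\theta\circ\Phi^{-1}\sim S_{h_\theta},\qquad S_{h_\theta}\circ\Psi^{-1}\sim P_\theta .
\]
The same relations hold between $\W$ and $S_0$.
\end{theorem}

We use the theorem in two ways. Events of probability zero or one in the sheet model pull back under $\Phi$. Moreover, $P_\theta(A)=0$ if and only if $S_{h_\theta}(\Psi^{-1}A)=0$, so for a random $\theta$ in $\Theta^\circ$,
\begin{equation}\label{eq:transfer}
\E S_{h_\theta}\sim S_0\quad\Longrightarrow\quad\E P_\theta\sim\W .
\end{equation}

\begin{remark}
At constant $(\sigma,3/4)$ we have $\partial_\sigma h=\frac34\sigma$ and $\partial_Hh+\sigma L\,\partial_\sigma h=\frac34\sigma^2(L-u)+O(1)$. On $\{u\le L\}$ their Gram matrix has leading entries $\frac9{16}\sigma^2L$, $\frac9{32}\sigma^3L^2$ and $\frac3{16}\sigma^4L^3$. With $L$ the logarithm of the sampling frequency, these are the critical information constants of \citet{CSXZ}, per unit time.
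\end{remark}

\subsection{The speed limit}
For $v\ge0$ let
\[
\Theta_v=\{\theta\in\Theta:\ H\text{ is Lipschitz and }|H'(t)|\le v\,\sigma(t)^4\text{ for a.e. }t\}.
\]
No bound on $\sigma$ is assumed known. Constant exponents correspond to $v=0$.

\begin{theorem}\label{thm:speed}
The hypothesis $\min H\le3/4$ is decidable on $\Theta_v$ if and only if $v\le v_*=9/256$. More precisely:
\begin{enumerate}
\item[(i)] There is a Borel set $A$ such that $P_\theta(A)=0$ for all $\theta\in\Theta$ with $\min H>3/4$, and $P_\theta(A)=1$ for all $\theta\in\Theta_{v_*}$ with $\min H\le3/4$. The latter also holds for all $\theta\in\Theta$ with $H\in C^1$ and $\min H\le3/4$.
\item[(ii)] Let $v>v_*$, let $\sigma>0$ be constant, and put
\[
H_\tau(t)=\tfrac34+\min\bigl\{v\sigma^4|t-\tau|,\tfrac18\bigr\}.
\]
Then $P_{\sigma,H_\tau}\perp\W$ for every $\tau\in[0,1]$, but $\displaystyle3\int_{1/3}^{2/3}P_{\sigma,H_\tau}\dd\tau\sim\W$.
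\end{enumerate}
\end{theorem}

Thus a market whose exponent touches the boundary in this way, at an undisclosed uniform time, has an equivalent martingale measure exactly when $v>9/256$.

\subsection{The semimartingale hypothesis}
\begin{theorem}\label{thm:sm}
\begin{enumerate}
\item[(i)] The hypothesis that $X$ is a semimartingale is decidable on $\{\theta\in\Theta:H\text{ is Lipschitz}\}$.
\item[(ii)] Let $\sigma>0$ be constant, $\beta\in(0,1)$ and $\varepsilon>0$. There is a random exponent $H\ge3/4$ with $\|H-3/4\|_{C^\beta}\le\varepsilon$ such that, almost surely, $X$ is not a semimartingale under $P_{\sigma,H}$, and yet $\E P_{\sigma,H}\sim\W$.
\end{enumerate}
\end{theorem}

The ball in (ii) also contains constants $H>3/4$, whose laws are equivalent to $\W$. So the semimartingale hypothesis is not decidable on it.

\section{Technical proof of the reduction theorem}\label{sec:red}
We diagonalize all the covariances in one basis, up to Hilbert--Schmidt errors. We then pool coordinates of nearly equal variance and take logarithms.

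Fix $\theta\in\Theta^\circ$ with its order $\beta$, and choose $\nu$ with
\[
\tfrac12-\tfrac\beta5<\nu<2\min H-1 .
\]
Put $p(t,k)=\sigma(t)^2c_{H(t)}(2\pi k)^{1-2H(t)}$. For real $1\le k\le k'$,
\begin{equation}\label{eq:symbol}
0\le p(t,k)\le Ck^{-\nu},\qquad |p(t,k)-p(s,k')|\le Ck^{-\nu}\Bigl(|t-s|^\beta+\frac{k'-k}k\Bigr).
\end{equation}
The strict upper bound on $\nu$ absorbs the factor $\log k$ that comes from varying $H$. Wiener measure is the case $K=0$, $p=0$ of what follows.

\subsection{A common approximate eigenbasis}
Let $e_k(t)=e^{2\pi ikt}$.

\begin{lemma}\label{lem:symbol}
$\sum_{k\ge1}\|Ke_k-p(\cdot,k)e_k\|^2<\infty$.
\end{lemma}
\begin{proof}
Let $d$ be the distance on $\R/\mathbb Z$, and let $K'f(t)=\kappa(t)\int_0^1d(t,s)^{2H(t)-2}f(s)\dd s$. For $|t-s|\le1/2$, the kernels of $K$ and $K'$ differ by at most $C|t-s|^{\nu+\beta-1}$, by \eqref{eq:local}. This is square integrable because $\nu+\beta>1/2$. For $|t-s|>1/2$ both kernels are at most $C(1-|t-s|)^{\nu-1}$. This is singular only at two corners of the square, and is square integrable because $\nu>0$. So $K-K'$ is Hilbert--Schmidt. Finally,
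\[
K'e_k(t)=e_k(t)\,\kappa(t)\int_{-1/2}^{1/2}|x|^{2H(t)-2}e^{2\pi ikx}\dd x=e_k(t)\bigl(p(t,k)+O(1/k)\bigr),
\]
by \eqref{eq:fourier} and an integration by parts on $|x|>1/2$.
\end{proof}

Set $k_1=1$ and $k_{j+1}=k_j+j^4$, so that $k_j\asymp j^5$. For $0\le l<j^4$ put
\[
t_{jl}=\frac{l+1/2}{j^4},\qquad\phi_{jl}(t)=j^{-2}\sum_{k_j\le k<k_{j+1}}e_k(t-t_{jl}).
\]
For fixed $j$ the $\phi_{jl}$ are an orthonormal basis of the span of $\{e_k:k_j\le k<k_{j+1}\}$. Hence $1$ and the functions $\sqrt2\operatorname{Re}\phi_{jl}$, $\sqrt2\operatorname{Im}\phi_{jl}$ form an orthonormal basis of real $L^2[0,1]$.

Partition $[0,1)\times[1,\infty)$ into the cells
\[
Q=\Bigl[\frac ij,\frac{i+1}j\Bigr)\times[k_j,k_{j+1}),\qquad 0\le i<j.
\]
Assign $\phi_{jl}$ to the cell containing $(t_{jl},k_j)$. A cell has area $|Q|=j^3$ and receives exactly $|Q|$ functions. Let $p_Q$ be the mean of $p$ over $Q$. Let $K^\flat$ be the operator that annihilates constants and multiplies $\phi_{jl}$ and $\bar\phi_{jl}$ by the $p_Q$ of their cell.

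\begin{lemma}\label{lem:diag}
$K-K^\flat$ is Hilbert--Schmidt, and $\sum_Q\int_Q|p-p_Q|^2<\infty$.
\end{lemma}
\begin{proof}
The numbers $\epsilon_j=j^{4-2\beta}k_j^{-2\nu}\asymp j^{4-2\beta-10\nu}$ are summable, by the lower bound on $\nu$. By \eqref{eq:symbol}, $p$ oscillates by at most $Ck_j^{-\nu}j^{-\beta}$ on a cell of block $j$. This gives the second claim.

Let $M_j$ be multiplication by $p(\cdot,k_j)$. Changing basis within block $j$ and using \eqref{eq:symbol},
\[
\sum_l\|(K-M_j)\phi_{jl}\|^2=\sum_{k_j\le k<k_{j+1}}\|(K-M_j)e_k\|^2\le2\sum_{k_j\le k<k_{j+1}}\|Ke_k-p(\cdot,k)e_k\|^2+C\epsilon_j .
\]
This is summable in $j$ by Lemma~\ref{lem:symbol}.

Next, $|\phi_{jl}|^2$ is a Fej\'er kernel, so $|\phi_{jl}(t)|^2\le j^{-4}d(t,t_{jl})^{-2}$. Its mass on $\{d(t,t_{jl})>j^{-2}\}$ is at most $2j^{-2}$. If $t_{jl}\in[j^{-2},1-j^{-2}]$, then \eqref{eq:symbol} gives
\[
\|(M_j-p_Q)\phi_{jl}\|^2\le Ck_j^{-2\nu}(j^{-2\beta}+j^{-2}).
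\]
Each of the $O(j^2)$ other indices $l$ contributes at most $Ck_j^{-2\nu}$. Thus $\sum_l\|(M_j-K^\flat)\phi_{jl}\|^2\le C\epsilon_j$. Since $K$ and $K^\flat$ are real, the conjugate functions give the same sums.
\end{proof}

\subsection{Final proof of the reduction theorem}
\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $N_\theta=\bigotimes_Q\mathcal N(|Q|^{1/2}p_Q,1)$, and let $\mathsf U$ be the uniform law on $[0,1]$. We map each of the two models to $N_\theta\otimes\mathsf U$ and back, up to equivalence, by Borel maps that do not depend on $\theta$. Composing these maps gives $\Phi$ and $\Psi$.

\emph{The path model.} By Lemma~\ref{lem:diag} and (F1), $P_\theta$ is equivalent to the Gaussian law $P_\theta^\flat$ with covariance $I+K^\flat$. The coordinates of a path in our real basis are continuous functionals, by integration by parts, and they determine the path. So the coordinate map is a Borel isomorphism onto a Borel set.

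For a cell of area $a$, let $x_Q\in\R^{2a}$ collect its coordinates, and put
\[
\eta_Q=\sqrt a\,\log\frac{|x_Q|^2}{2a}.
\]
Under $P_\theta^\flat$ the vectors $x_Q$ are independent with laws $\mathcal N(0,(1+p_Q)I)$. Therefore $\eta_Q=\sqrt a\log(1+p_Q)+\zeta_Q$, where the $\zeta_Q$ are independent with densities
\[
q_a(x)=\frac{a^{a-1/2}}{\Gamma(a)}\exp\bigl(\sqrt a\,x-ae^{x/\sqrt a}\bigr).
\]
By Stirling's formula,
\[
\mathrm{KL}\bigl(\mathcal N(0,1)\,\|\,q_a\bigr)=-\tfrac12\log(2\pi e)-(a-\tfrac12)\log a+\log\Gamma(a)+ae^{1/(2a)}=O(1/a).
\]
We have $\sum_Q|Q|^{-1}=\sum_jj^{-2}<\infty$. Also, since $\nu>1/4$,
\[
\sum_Q|Q|\bigl(\log(1+p_Q)-p_Q\bigr)^2\le C\sum_jj^{4-20\nu}<\infty .
\]
Two applications of (F3) show that the law of $(\eta_Q)$ is equivalent to $N_\theta$.

The remaining data are $X_1$ and the directions $x_Q/|x_Q|$. They are independent of $(\eta_Q)$, and their joint law is atomless and free of $\theta$. By the isomorphism theorem for standard probability spaces, they can be encoded in, and recovered from, one uniform variable.

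\emph{The sheet model.} The substitution $u=\log(2\pi k)$, $f\mapsto\sqrt k\,f$, is an isometry from $L^2([0,1]\times[1,\infty))$ into $L^2(D)$. It sends $p$ to the restriction of $h_\theta$ to $\{u\ge\log2\pi\}$. Let $\chi_Q$ be the image of $|Q|^{-1/2}\one_Q$, and put $\tilde h=\sum_Q|Q|^{1/2}p_Q\chi_Q$. Lemma~\ref{lem:diag} gives $h_\theta-\tilde h\in L^2(D)$, so $S_{h_\theta}\sim S_{\tilde h}$.

Under $S_{\tilde h}$ the family $(Y(\chi_Q))$ has law $N_\theta$. The residual $Y-\sum_QY(\chi_Q)\chi_Q$, in which the sum is locally finite, is independent of that family. Its law is atomless and free of $\theta$, so it too can be encoded in one uniform variable.
\end{proof}

\section{Technical proof of the speed limit}\label{sec:speed}
\subsection{The log-correlated scan field}
For $\tau\in[0,1]$ and $\Lambda>0$ let
\[
f_{\tau,\Lambda}(t,u)=\sqrt{2\Lambda}\,e^{-2\Lambda|t-\tau|u}\,\one_{\{u\ge1\}},\qquad G_r(\tau,\Lambda)=Y\bigl(f_{\tau,\Lambda}\one_{\{u\le e^r\}}\bigr).
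\]
Put $\omega(x)=(1+|x|)e^{-|x|}$. For $u\ge1$, direct integration in $t$ gives
\begin{equation}\label{eq:cone}
\int_\R f_{\tau,\Lambda}f_{\tau',\Lambda}=\frac{\omega(2\Lambda u(\tau-\tau'))}u,\qquad
\int_\R(\partial_\tau f_{\tau,\Lambda})^2=4\Lambda^2u,\qquad
\int_\R(\partial_\Lambda f_{\tau,\Lambda})^2=\frac1{4\Lambda^2u}.
\end{equation}
Write $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ for the inner product and norm of $L^2([0,1]\times[1,e^r])$. Then
\begin{equation}\label{eq:norm}
\|f_{\tau,\Lambda}\|_r^2\le r,\qquad\|f_{\tau,\Lambda}\|_r^2=r-O(1),
\end{equation}
where the second relation holds locally uniformly in $(\tau,\Lambda)\in(0,1)\times(0,\infty)$.

\subsection{Detection up to and including the critical speed}
\begin{proof}[Proof of Theorem~\ref{thm:speed}(i)]
For an integer $r\ge1$, let $\mathcal G_r$ be the set of pairs with $\tau\in e^{-r}\mathbb Z\cap[0,1]$ and $\Lambda\in\{j/r:1\le j\le r^2\}$. Define
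\[
A_1=\Bigl\{\max_{\mathcal G_r}G_r>\sqrt2\,r+r^{1/4}\text{ for infinitely many }r\Bigr\},\qquad
A_2=\bigcup_{\tau\in\{0,1\}}\Bigl\{\limsup_r\frac{G_r(\tau,1)}r>0\Bigr\}.
\]
Under $S_0$, the $r$th event in $A_1$ has probability at most
\[
2r^2e^r\exp\Bigl(-\frac{(\sqrt2\,r+r^{1/4})^2}{2r}\Bigr)\le2r^2e^{-\sqrt2\,r^{1/4}},
\]
which is summable. So $S_0(A_1)=0$. The law of large numbers gives $S_0(A_2)=0$.

Put $A=B\cup\Phi^{-1}(A_1\cup A_2)$, with $B$ from Lemma~\ref{lem:below}. Then $\W(A)=0$, so $P_\theta(A)=0$ if $\min H>3/4$. Also $P_\theta(A)=1$ if $\min H<3/4$. It remains to show that $S_{h_\theta}(A_1\cup A_2)=1$ when $\delta\ge0$ and $\delta(\tau)=0$ for some $\tau$.

If $\tau\in\{0,1\}$, then $h_\theta\ge ce^{-C|t-\tau|u}$. Hence $\langle h_\theta,f_{\tau,1}\rangle_r\ge cr$, and $A_2$ occurs almost surely.

Now let $\tau\in(0,1)$. Put $\Lambda=v_*\sigma(\tau)^4$, $f=f_{\tau,\Lambda}$ and $x=|t-\tau|$. The value of $v_*$ gives
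\[
g(\tau)=\tfrac38\sigma(\tau)^2=2\sqrt\Lambda,\qquad\text{so}\qquad\sqrt2f=g(\tau)e^{-2\Lambda xu}\quad(u\ge1).
\]
For $\theta\in\Theta_{v_*}$ we have $\delta(t)\le\Lambda x+Cx^{1+\beta}$. The same bound holds for $H\in C^1$, because then $H'(\tau)=0$. Since $g$ is $\beta$-H\"older,
\[
(\sqrt2f-h_\theta)_+\le Cx^\beta(1+xu)e^{-2\Lambda xu}.
\]
The square of the right side has $u$-integral $O(x^{2\beta-1})$, so it is integrable on $D$. By (F2) we may therefore replace $h_\theta$ by $\tilde h=\max(h_\theta,\sqrt2f)$.

Let $(\tau_r,\Lambda_r)\in\mathcal G_r$ be nearest to $(\tau,\Lambda)$, and put $f_r=f_{\tau_r,\Lambda_r}$. By \eqref{eq:cone}, for large $r$,
\[
\|f_r-f\|_r\le C\bigl(e^r|\tau_r-\tau|+\sqrt r\,|\Lambda_r-\Lambda|\bigr)=O(1).
\]
Together with \eqref{eq:norm} and polarization, this gives $\langle f,f_r\rangle_r\ge r-O(1)$. Write $\xi_r(\cdot)$ for the noise integral over $\{u\le e^r\}$. As $f_r\ge0$, under $S_{\tilde h}$ we obtain
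\[
G_r(\tau_r,\Lambda_r)\ge\sqrt2\,r-O(1)+\xi_r(f)+\xi_r(f_r-f).
\]
The last term is Gaussian with bounded variance, hence $O(\sqrt{\log r})$ almost surely. The sequence $\xi_r(f)$ has independent centered Gaussian increments with variances tending to one. By the law of the iterated logarithm it exceeds $\sqrt r$ infinitely often. So $A_1$ occurs almost surely.
\end{proof}

\subsection{Invisibility above the critical speed}
\begin{proof}[Proof of Theorem~\ref{thm:speed}(ii)]
Singularity follows from Proposition~\ref{prop:crit}(i). Put
\[
\Lambda=v\sigma^4,\qquad\gamma=\frac{3\sigma^2}{8\sqrt{2\Lambda}},\qquad\text{so that}\qquad\gamma^2=\frac{2v_*}v<2 .
\]
For $u\ge1$ and $x=|t-\tau|$, the difference $h_{\sigma,H_\tau}-\gamma f_{\tau,\Lambda}$ is bounded by $Cxe^{-2\Lambda xu}$ if $\Lambda x\le1/8$, and by $Ce^{-u/4}$ otherwise. It thus lies in $L^2(D)$. By (F2), Lemma~\ref{lem:mix}(i) and \eqref{eq:transfer}, it suffices to prove that $3\int_{1/3}^{2/3}S_{\gamma f_{\tau,\Lambda}}\dd\tau\ll S_0$.

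On $\{u\le e^r\}$ this mixture has density
\[
M_r=3\int_{1/3}^{2/3}\exp\Bigl(\gamma G_r(\tau,\Lambda)-\frac{\gamma^2}2\|f_{\tau,\Lambda}\|_r^2\Bigr)\dd\tau .
\]
We show that $(M_r)$ is uniformly integrable under $S_0$. Extend the noise independently to $t\in\R$, and define $\widetilde M_r$ in the same way with all $t$-integrals taken over $\R$. Then $M_r=\E[\widetilde M_r\mid Y]$.

By \eqref{eq:cone}, the field in $\widetilde M_r$ is a sum of $r$ independent fields with continuous nonnegative covariances
\[
\int_{e^{j-1}}^{e^j}\omega\bigl(2\Lambda u(\tau-\tau')\bigr)\frac{\dd u}u,\qquad1\le j\le r.
\]
Their sum over all $j\ge1$ is $\int_{2\Lambda|\tau-\tau'|}^\infty\omega(y)\dd y/y$. This differs from $\log(1/|\tau-\tau'|)$ by a bounded continuous function. Since $\gamma^2<2$, (F5) shows that $(\widetilde M_r)$ is uniformly integrable. Hence so is $(M_r)$.

Finally, a set of full measure under every $P_{\sigma,H_\tau}$ has full Wiener measure, and so has full measure under every law in $\mathsf H_1$. The hypothesis is therefore not decidable on $\Theta_v$.
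\end{proof}

\section{Technical proof of the semimartingale theorem}\label{sec:sm}
\subsection{A screened series for Lipschitz exponents}
\begin{proof}[Proof of Theorem~\ref{thm:sm}(i)]
Models with $\min H<3/4$ are not semimartingales, and Lemma~\ref{lem:below} recognizes them. By Theorem~\ref{thm:red} and Proposition~\ref{prop:crit}(ii), it suffices to find an event $A_3$ such that, for Lipschitz $\delta\ge0$, $S_{h_\theta}(A_3)$ equals $1$ if $\int\delta^{-1/2}<\infty$ and $0$ otherwise. The required set is then $\Phi^{-1}(A_3)\setminus B$.

Let $\mathcal D_k$ be the set of dyadic intervals of length $2^{-k}$. For $I\in\mathcal D_k$ put
\[
Y_I=Y\bigl(\one_{I\times[2^k,2^{k+1})}\bigr).
\]
These boxes are disjoint and have area one. So the $Y_I$ are independent with laws $\mathcal N(\mu_I,1)$, where $\mu_I\ge0$.

For $k\ge2$ put $q=\lfloor k/2\rfloor$. Let $\bar Y_I$ and $\bar\mu_I$ be the averages of $Y_J$ and $\mu_J$ over the ancestors $J$ of $I$ in generations $k-q,\dots,k-1$. For $\varepsilon>0$ define
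\[
\mathcal A_k=\{I\in\mathcal D_k:\bar Y_I\ge\varepsilon\},\qquad T_k^\varepsilon=2^{-k/2}\sum_{I\in\mathcal A_k}Y_I,
\]
and let
\[
A_3=\Bigl\{\sum_k|T_k^\varepsilon|<\infty\text{ for every rational }\varepsilon>0\Bigr\}.
\]
Let $\mathcal F_{k-1}$ be generated by the generations before $k$. Given $\mathcal F_{k-1}$, the variable $T_k^\varepsilon$ is Gaussian with mean $m_k=2^{-k/2}\sum_{I\in\mathcal A_k}\mu_I$ and variance $2^{-k}\#\mathcal A_k$.

\emph{Suppose $\int\delta^{-1/2}<\infty$.} Then
\begin{equation}\label{eq:sum}
\sum_k2^{-k/2}\sum_{I\in\mathcal D_k}\mu_I\le\sqrt2\int_0^1\!\!\int_1^\infty u^{-1/2}h_\theta\dd u\dd t\le C\int_0^1\delta^{-1/2}<\infty .
\end{equation}
In particular $\sum_k\E m_k<\infty$. Also, the mean of $\mu_J$ over $\mathcal D_j$ is $O(2^{-j/2})$, so the mean of $\bar\mu_I$ over $\mathcal D_k$ is $O(2^{-k/4})$. An interval belongs to $\mathcal A_k$ only if $\bar\mu_I\ge\varepsilon/2$ or $\bar Y_I-\bar\mu_I\ge\varepsilon/2$. Hence
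\[
2^{-k}\E\#\mathcal A_k\le C\varepsilon^{-1}2^{-k/4}+e^{-q\varepsilon^2/8}.
\]
Since $\E|T_k^\varepsilon|\le\E m_k+(2^{-k}\E\#\mathcal A_k)^{1/2}$, the series $\sum_k\E|T_k^\varepsilon|$ converges. So $A_3$ occurs almost surely.

\emph{Suppose $\int\delta^{-1/2}=\infty$.} Let $\mathcal S_k=\{I\in\mathcal D_k:\inf_I\delta\le2^{-k}\}$. Then
\[
\infty=\int\delta^{-1/2}\le\sqrt2\sum_{k\ge0}2^{k/2}\bigl|\{\delta\le2^{-k}\}\bigr|\le\sqrt2\sum_{k\ge0}2^{-k/2}\#\mathcal S_k .
\]
Let $\Lambda$ be a Lipschitz constant of $\delta$, and fix a rational $\varepsilon>0$ with $2\varepsilon\le e^{-4(1+\Lambda)}\min g$. On $I\in\mathcal S_k$ we have $\delta\le(1+\Lambda)2^{-k}$, so $\mu_I\ge2\varepsilon$.

The parent of an interval in $\mathcal S_k$ lies in $\mathcal S_{k-1}$. Therefore $\bar\mu_I\ge2\varepsilon$ for $I\in\mathcal S_k$, and such an $I$ is missing from $\mathcal A_k$ with probability at most $e^{-q\varepsilon^2/2}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\mathcal A_k$ contains at least half of $\mathcal S_k$ for all large $k$. For those $k$ we have $m_k\ge\varepsilon2^{-k/2}\#\mathcal S_k$, so $\sum_km_k=\infty$.

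By symmetry of the normal law,
\[
\E\bigl[\min(1,|T_k^\varepsilon|)\mid\mathcal F_{k-1}\bigr]\ge\tfrac12\min(1,m_k).
\]
L\'evy's conditional Borel--Cantelli lemma now gives $\sum_k|T_k^\varepsilon|=\infty$ almost surely.
\end{proof}

\subsection{Hidden non-semimartingales below Lipschitz regularity}
\begin{proof}[Proof of Theorem~\ref{thm:sm}(ii)]
\emph{Construction.} Start from $F_0=[0,1]$. At stage $k\ge1$, split each retained interval into $2k^2+2$ equal closed pieces. Discard the first and the last, and retain each of the others independently with probability $1/k$. Let $F_k$ be the union of the $N_k$ retained intervals. Their common length is
\[
\ell_k=\prod_{j\le k}(2j^2+2)^{-1}\asymp2^{-k}(k!)^{-2}.
\]
Let $F_k^\circ$ be the union of the pieces eligible for retention at stage $k+1$. Then $F_{k+1}\subset F_k^\circ\subset F_k$ and $|F_k^\circ|\ge|F_k|/2$. The function
\[
\psi_k(t)=\bigl(1-\operatorname{dist}(t,\R\setminus F_k)/\ell_{k+1}\bigr)_+
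\]
equals one off $F_k$ and vanishes on $F_k^\circ$. For a small constant $\eta>0$ define
\[
\delta=\eta\sum_{k\ge1}a_k\psi_k,\qquad a_k=\frac{k^4}{(k!)^2}.
\]
The $\beta$-H\"older seminorm of $\psi_k$ is at most $\ell_{k+1}^{-\beta}$, and $\sum_ka_k\ell_{k+1}^{-\beta}<\infty$ because $\beta<1$. So we can fix $\eta$ such that always $\|\delta\|_{C^\beta}\le\varepsilon$ and $\delta\le1/8$. For $k\ge0$ we have $a_{k+1}=(k+1)^2/(k!)^2$ and
\begin{equation}\label{eq:delta}
\delta\le C\eta\,a_{k+1}\ \text{ on }F_k^\circ,\qquad\delta\ge\eta\,a_{k+1}\ \text{ off }F_{k+1}.
\end{equation}

\emph{Failure of the semimartingale property.} The martingale $N_k/(2^kk!)$ has mean one, and its $k$th increment has variance at most $1/(2^kk!)$. It converges in $L^2$, so its limit is positive on an event $\Omega_0$ of positive probability. On $\Omega_0$ we have $|F_k|\asymp1/k!$, with random constants. Thus $|F_k^\circ\setminus F_{k+1}|\ge c/k!$ for $k\ge k_0$. These sets are disjoint, so \eqref{eq:delta} gives
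\[
\int\delta^{-1/2}\ge c\sum_{k\ge k_0}\frac{k!}{k+1}\cdot\frac1{k!}=\infty\qquad\text{on }\Omega_0 .
\]

\emph{Absolute continuity.} Let primes denote an independent copy of the construction. Let $N_k^*$ count the stage-$k$ intervals retained in both copies, and put $V_k=2^{-k}N_k^*$. For the drifts \eqref{eq:drift}, the lower bound in \eqref{eq:delta} gives
\begin{equation}\label{eq:overlap}
\int_Dhh'=\int_0^1\frac{gg'}{2(\delta+\delta')}\le\frac C\eta\sum_{k\ge0}\frac{|F_k\cap F_k'|}{a_{k+1}}\le\frac C\eta\sum_{k\ge0}\frac{V_k}{(k+1)^2},
\end{equation}
with deterministic constants. Given the past, $N_k^*$ is binomial with parameters $2k^2N_{k-1}^*$ and $k^{-2}$. For $0\le s\le2^k$ it follows that
\[
\E[e^{sV_k}\mid V_{k-1}]\le\exp\bigl\{2^k(e^{s2^{-k}}-1)V_{k-1}\bigr\}\le\exp\bigl\{s(1+s2^{-k})V_{k-1}\bigr\}.
\]
Given $s>0$, choose $k_1$ with $2s\,2^{-k_1}\le\log2$. When this bound is iterated from $k$ down to $k_1$, the coefficient stays below $s\prod_{j>k_1}(1+2s\,2^{-j})\le2s$. Each $V_j$ is bounded, so $\sup_k\E e^{sV_k}<\infty$ for every $s$.

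By Jensen's inequality, the right side of \eqref{eq:overlap} has exponential moments of all orders. Lemma~\ref{lem:mix}(ii) gives $\E S_h\ll S_0$. Conditioning on $\Omega_0$ preserves absolute continuity. We take $H=3/4+\delta$ under this conditional law. Lemma~\ref{lem:mix}(i), \eqref{eq:transfer} and Proposition~\ref{prop:crit}(ii) complete the proof.
\end{proof}

\section{Boundary scan tests and feasible implementation}\label{sec:tests}
We now observe only $X_{1/n},\dots,X_1$. A test $\varphi$ is the probability of rejecting $\mathsf H_0$ in \eqref{eq:test}. The threshold does not change under sampling.

\begin{corollary}\label{cor:tests}
\begin{enumerate}
\item[(i)] Let $\mathcal K\subset\Theta_{v_*}$ be a set of null parameters that is compact in the uniform norm. There are tests $\varphi_n$ based on the samples with $\sup_{\theta\in\mathcal K}\E_\theta\varphi_n\to0$, and $\E_\theta\varphi_n\to1$ for every $\theta\in\Theta$ with $\min H>3/4$.
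\item[(ii)] Let $v>v_*$ and $\alpha<1$, and let $\theta\in\Theta$ satisfy $\min H>3/4$. There is $\varepsilon>0$ such that every test of level $\alpha$ on the null part of $\Theta_v$ has power at most $1-\varepsilon$ at $\theta$, even if it uses the whole path.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Given $\varepsilon>0$, enclose the Wiener-null set $A$ of Theorem~\ref{thm:speed} in an open set $O$ with $\W(O)<\varepsilon$. The Lipschitz functions $\chi_m=\min\{1,m\operatorname{dist}(\cdot,O^c)\}$ increase to $\one_O$. Since $\theta\mapsto\E_\theta\chi_m$ is continuous, Dini's theorem gives an $m$ with $\inf_{\mathcal K}\E_\theta\chi_m>1-\varepsilon$. Apply $1-\chi_m$ to the linear interpolation of the samples. The expected uniform interpolation error tends to zero under $\W$ and uniformly on $\mathcal K$. A diagonal argument gives tests with vanishing size and power tending to one under $\W$. The power statement passes to every $P_\theta\ll\W$.

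(ii) The mixture $\bar P$ of Theorem~\ref{thm:speed}(ii) satisfies $\int(1-\varphi)\dd\bar P\ge1-\alpha$ and $\bar P\ll P_\theta$. So $\E_\theta(1-\varphi)$ is bounded away from zero.
\end{proof}

Below the critical speed there is an explicit test that needs no estimate of $\sigma$ and no knowledge of $v$. Put $L=\log n$, $\rho=\log L$, and
\[
\widehat G_n(\tau,\Lambda)=\sqrt{2\Lambda}\sum_{1\le l\le n/L}\ \sum_{l<i\le n}\Bigl(\frac ln\Bigr)^{-1/2+2\Lambda|i/n-\tau|}\Delta_iX\,\Delta_{i-l}X .
\]
With the grid $\mathcal G_r$ of Section~\ref{sec:speed}, define
\[
\widehat T_n=\max\Bigl\{\rho^{-1}\max_{\mathcal G_{\lceil\rho\rceil}}\widehat G_n,\ \ \rho^{-3/4}\widehat G_n(0,1),\ \ \rho^{-3/4}\widehat G_n(1,1)\Bigr\}.
\]

\begin{theorem}\label{thm:scan}
Reject $\mathsf H_0$ when $\widehat T_n\le\sqrt2+\rho^{-1/2}$. The rejection probability tends to one for each $\theta\in\Theta$ with $\min H>3/4$. For $v<v_*$, it tends to zero for each $\theta\in\Theta_v$ with $\min H\le3/4$.
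\end{theorem}
\begin{proof}
Put $u_l=\log(n/l)\in[\rho,L]$. Comparison with an integral gives $\sum_{l\le n/L}1/(lu_l)=\rho-\log\rho+o(1)$.

Under $\W$, each $\widehat G_n$ on the grid is centered. For large $n$ its variance is at most
\[
\sum_{l\le n/L}\frac1l\Bigl(\frac1{u_l}+\frac{2\Lambda}n\Bigr)\le\rho .
\]
As a quadratic form in $(\sqrt n\,\Delta_iX)$, it has operator norm $O(\sqrt{\rho/L})$, by the row sum bound. Apply (F6) with $x=\rho+\sqrt\rho$, and note that $\sqrt{2\rho x}\le\sqrt2\,\rho+\sqrt{\rho/2}$. For large $n$ we get
\[
\W\bigl(\max\widehat G_n>\sqrt2\,\rho+\sqrt\rho\bigr)\le C\rho^2e^\rho e^{-\rho-\sqrt\rho}\to0 .
\]
The two endpoint terms of $\widehat T_n$ are $O_P(\rho^{-1/4})$. This proves the first claim under $\W$, and hence under every $P_\theta\ll\W$.

Now let $\theta\in\Theta_v$ and $\delta(\tau)\le0$. By (F6), each $\widehat G_n$ on the grid has variance $O(\rho)$. So it suffices to bound one mean from below. Every term of $\widehat G_n$ has nonnegative mean, and we may discard terms.

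Suppose first that $0<\tau<1$, and put $\Lambda=v_*\sigma(\tau)^4$ and $\Lambda_1=v\sigma(\tau)^4$. By \eqref{eq:local}, as $s,t\to\tau$,
\[
K(s,t)\ge(1-o(1))\,2\sqrt\Lambda\,|t-s|^{-1/2+2(\Lambda_1+o(1))|t-\tau|}.
\]
If $\delta(\tau)=0$ this uses $\kappa(\tau)=2\sqrt\Lambda$. If $\delta(\tau)<0$ it holds because $K(s,t)|t-s|^{1/2}\to\infty$.

Take the grid point $(\tau_n,\Lambda_n)$ nearest to $(\tau,\Lambda)$. Keep only the terms with $u_l\le L/\rho$ and $|i/n-\tau|\le\rho^{-1/2}$. Uniformly over these, $l\to\infty$, $u_l|\tau_n-\tau|\to0$ and $u_l\rho^{-1/2}\to\infty$. Hence lag $l$ contributes at least
\[
(1-o(1))\frac{2\sqrt\Lambda\sqrt{2\Lambda}}l\int_\R e^{-2(\Lambda+\Lambda_1)|y|u_l}\dd y=(1-o(1))\,\sqrt2\,\frac{2v_*}{v_*+v}\,\frac1{lu_l}
\]
to the mean. The sum of $1/(lu_l)$ over the retained lags is $(1+o(1))\rho$. Since $2v_*/(v_*+v)>1$, Chebyshev's inequality gives the claim.

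If $\tau\in\{0,1\}$, then $K(s,t)\ge c|t-s|^{-1/2+C|t-\tau|}$. For each lag $l\ge2$, at least $cn/u_l$ admissible indices satisfy $|i/n-\tau|\le2/u_l$. They contribute at least $c/(lu_l)$ to $\E_\theta\widehat G_n(\tau,1)$. This mean is thus at least $c\rho$, and $\widehat T_n\to\infty$ in probability.
\end{proof}

The conclusions persist under a linear drift and an unknown diffusion coefficient, and they scale exactly under replication.

\begin{proposition}\label{prop:nuis}
\begin{enumerate}
\item[(i)] The solution of $\dd V_t=-\alpha V_t\dd t+\dd X_t$, $V_0=0$, has a law equivalent to $P_\theta$ for every $\alpha\in\R$. Hence Theorems~\ref{thm:red}, \ref{thm:speed}, \ref{thm:sm} and \ref{thm:scan} hold for $V$, with $\alpha$ unknown.
\item[(ii)] Replace $W$ by $\int a\dd W$, with $a>0$ unknown, deterministic and H\"older continuous. Then Theorems~\ref{thm:speed}(i) and \ref{thm:sm}(i) hold with $\sigma/a$ in place of $\sigma$.
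\item[(iii)] From $m$ independent paths with the same $\theta$, the hypothesis $\min H\le3/4$ is decidable on $\Theta_v$ if and only if $v\le9m/256$. Theorem~\ref{thm:sm}(ii) holds for the product laws for every finite $m$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $J$ be the integration operator on $L^2[0,1]$. The covariance operator of $\dd V$ is $(I+\alpha J)^{-1}(I+K)(I+\alpha J^*)^{-1}$. It is invertible and differs from $I+K$ by a Hilbert--Schmidt operator. Apply (F1).

(ii) The realized variance up to time $t$ has mean $\int_0^ta^2+o(1)$ and variance $O(1/n)$. Along $n=2^j$ it therefore recovers $a$ almost surely. The dyadic Riemann sums for $\int_0^t\dd X/a$ have geometrically decreasing $L^2$ errors, so they converge almost surely for each rational $t$. The resulting continuous process has law $P_{\sigma/a,H}$.

(iii) Apply $\Phi$ and $\Psi$ to each path. An orthogonal transformation turns $m$ sheets with drift $h_\theta$ into one sheet with drift $\sqrt m\,h_\theta$ and $m-1$ independent pure noises. The proofs of Sections~\ref{sec:speed} and \ref{sec:sm} apply with $\sqrt m\,g$ in place of $g$, which replaces $v_*$ by $mv_*$.
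\end{proof}

Part (iii) needs the exponent to repeat itself. If each day has its own exponent, a long sample rules out every positive speed.

\begin{proposition}\label{prop:days}
Observe $N_n$ independent days with $n$ samples each, where $\log N_n/\log\log n\to\infty$. Fix $v>0$ and a constant $\sigma>0$. Let $\mathbb P_1$ be the law of the data when $H\equiv7/8$ on all days. Let $\mathbb P_0$ be the law when one uniformly chosen day has instead the exponent $\frac34+\min\{v\sigma^4|t-\frac12|,\frac18\}$. Then $\|\mathbb P_0-\mathbb P_1\|_{\mathrm{TV}}\to0$.
\end{proposition}
\begin{proof}
Let $Q_0$ and $Q_1$ be the laws of $(\sqrt n\,\Delta_iX)$ on the exceptional day and on an ordinary day. Their covariance matrices lie between $I$ and $CI$. For either day, the squared Frobenius distance of the covariance from $I$ is at most
\[
C+\iint_{|t-s|\ge1/n}K^2\le C+C\int_0^1\min\{L,1/\delta\}=O(\log L).
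\]
Here the first constant bounds the three central diagonals, whose entries differ from those of $I$ by $O(n^{-1/2})$. Thus $\mathrm{KL}(Q_0\|Q_1)=O(\log L)$.

Let $R=\dd Q_0/\dd Q_1$. Then $\int(\log R)_+\dd Q_0=O(\log L)$, so $Q_0(R>\sqrt{N_n})\to0$. The density $\dd\mathbb P_0/\dd\mathbb P_1$ is the average of $R$ over the days. Under $\mathbb P_1$, the average of $R\one_{\{R\le\sqrt{N_n}\}}$ has mean tending to one and variance at most $N_n^{-1/2}$. The claim follows.
\end{proof}

\section{Conclusion}
When the Hurst exponent moves, Cheridito's boundary poses two different statistical problems. In the Gaussian model studied here, one path decides the existence of an equivalent martingale measure on the class $|H'|\le v\sigma^4$ exactly when $v\le9/256$. It decides the semimartingale property for all Lipschitz exponents, and for no H\"older class of lower order. Both answers come from the reduction to a Brownian sheet.

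These results describe what can be learned in principle. The reduction preserves null sets, and we claim no bound on Le Cam's distance. An isolated contact with a corner yields information of order only $\log\log n$, so Theorem~\ref{thm:scan} gives no assurance at practical sample sizes. We have not treated correlation between the two components, or coefficients that depend on the driving noise.

\appendix
\section{Technical appendix: standard results}
For (F1)--(F3) see \citet{Bo}, Chapter~2.
\begin{description}
\item[(F1) Feldman--H\'ajek.] Two centered Gaussian laws whose covariance operators on $L^2[0,1]$ are bounded and boundedly invertible are equivalent if the operators differ by a Hilbert--Schmidt operator. Otherwise they are singular.
\item[(F2) Cameron--Martin and the zero--one law.] If $h-h'\in L^2(D)$, then $S_h\sim S_{h'}$. A set that is invariant up to $S_0$-null sets under every shift by $L^2(D)$ has $S_0$-measure zero or one.
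\item[(F3) Kakutani.] Two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable. This holds in particular if the Kullback--Leibler divergences are summable.
\item[(F4) Gaussian semimartingales \citep{St}.] A continuous centered Gaussian process on $[0,1]$ is a semimartingale in its own filtration if and only if it is a quasimartingale, that is, $\sum_i\E\bigl|\E[X_{t_{i+1}}-X_{t_i}\mid\mathcal F_{t_i}]\bigr|$ is bounded over all partitions. \citet{Ch} uses the same criterion.
\item[(F5) Subcritical chaos.] (\citealp{Ka}; see \citealp{RV}, Theorem~2.5 and Remark~2.8.) Consider independent centered Gaussian fields on a compact interval, with continuous nonnegative covariances whose sum is $\log(1/|\tau-\tau'|)$ plus a bounded continuous function. Let $U_r$ be the sum of the first $r$ fields. If $\gamma^2<2$, the martingale $\int\exp\bigl(\gamma U_r(\tau)-\frac{\gamma^2}2\E U_r(\tau)^2\bigr)\dd\tau$ is uniformly integrable.
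\item[(F6) Quadratic forms.] Let $A$ be symmetric. If $z$ has law $\mathcal N(0,\Sigma)$, then $\operatorname{Var}(z^\top Az)\le2\|\Sigma\|_{\mathrm{op}}^2\|A\|_{\mathrm F}^2$. If $\Sigma=I$ and $A$ has zero diagonal, then $z^\top Az$ has variance $V=2\|A\|_{\mathrm F}^2$ and exceeds $\sqrt{2Vx}+2\|A\|_{\mathrm{op}}x$ with probability at most $e^{-x}$ \citep[Example~2.12]{BLM}.
\end{description}

\end{document}
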